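\documentclass[11pt,a4paper]{article}
\usepackage[total={7in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}

\title{Optimal System Identification for Autoregressive Processes\\ on Stiefel and Grassmann Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

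\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the minimax risk for estimating the orthogonal system parameter of an AR(1)-process with Brownian noise on a Stiefel or Grassmann manifold from one trajectory. The result holds in all dimensions and for all sample sizes, and it shows that the risk does not vanish with the noise. Least squares attains the optimal rate, and for small noise so does an eigenvector method on the Grassmann manifold. The main step is a sharp spectral gap for the commutators with the observed projections.
\end{abstract}

\section{Introduction}

A receiver in a MIMO system often measures only an orthonormal $k$-frame in $n$-space, or only the subspace that the frame spans. A series of such measurements lies on the Stiefel manifold $\St_{n,k}$ or on the Grassmann manifold $\Gr_{n,k}$. Building on Xavier and Manton \cite{XM}, Figueras and Persson \cite{FP} model it as an autoregressive process: at each step the state is moved by an unknown $\Phi\in O(n)$ and then perturbed by isotropic noise. They estimate $\Phi$ by least squares and examine by simulation how the error depends on $n$, on $k$, on the number $N$ of observations and on the noise amplitude $\sigma$. What is this dependence? Can any other method do better? And can an optimal estimate be computed efficiently when only subspaces are seen?

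We answer these questions for Brownian noise. Let $n\ge3$, $k\le n/2$ and $n\sigma^2\le1$; the last condition says that one step of noise does not erase the state. By Theorems \ref{thm:upper} and \ref{thm:lower}, on both manifolds and for every $N\ge 1$,
\begin{equation}
\inf_{\hat\Phi}\ \sup_{\Phi\in O(n)}\E\,\err(\hat\Phi,\Phi)^2\ \asymp\ \min\Big\{n,\ \frac{n^3\sigma^2}{kN}+\frac{n^3}{k^2N^2}\Big\}.
\label{eq:rate}
\end{equation}
Here $\err$ is the Frobenius distance, taken up to sign on $\Gr_{n,k}$, and the implied constants are absolute. Thus subspaces are, up to constants and a sign, as informative as frames. Moreover, the last term does not contain $\sigma$. The reason is that rotations which fix the state become visible only when the noise moves the state, so that less noise also means less signal. Theorem \ref{thm:spectral} gives a polynomial time estimator on $\Gr_{n,k}$ that attains \eqref{eq:rate} with any prescribed probability, provided that $n\sigma^2$ is below a constant.

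The theorems in \cite{FP} concern the evolution of barycenters and Fr\'echet means, and do not bound the estimation error. Abuqrais and Pigoli \cite{AP} prove strong consistency for a different, mean-reverting model on Riemannian manifolds. The closest finite sample results concern the linear system $x_{\ell+1}=\Phi x_\ell+\text{noise}$ in $\R^n$. For orthogonal $\Phi$, Simchowitz et al.\ \cite{SMTJR} bound the operator norm error above by $n\log n/N$ and below by $\sqrt n/N$, up to constants, and they conjecture the order $n/N$. The last term of \eqref{eq:rate} is the counterpart of that rate. Djehiche and Mazhar \cite{DM} derive lower bounds for linear systems from the van Trees inequality. On $\Gr_{n,k}$, however, each observation is known only up to an element of $O(k)$, and the problem does not split into one regression for each row of $\Phi$. The Gram matrix is replaced by the quadratic form $A\mapsto\sum_\ell|AP_\ell-P_\ell A|^2$, where $P_\ell$ are the observed projections. Theorem \ref{thm:gap} finds the worst case order of its spectral gap. This is a quantum expander estimate, of the kind proved by Hastings \cite{Has} for independent Haar unitaries, but for a trajectory that need not have mixed.

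We begin in Section \ref{sec:model} with the model and the properties of the heat kernel that we need. The spectral gap is proved in Section \ref{sec:gap}, using the small-ball method \cite{Men} and a classical dyadic truncation \cite{BCLS}. Next, Section \ref{sec:est} analyzes the estimators. Section \ref{sec:lower} proves the lower bound by a van Trees argument \cite{GL} in which the directions of differentiation depend on the data. Standard estimates are collected in Appendix \ref{sec:basic}.

\section*{Notation}

\begin{itemize}
\item $\E$, the ordinary expectation.
\item $c,C$, positive absolute constants that may change from line to line.
\item $|A|$ and $\|A\|$, the Frobenius and operator norms; $\langle A,B\rangle=\tr(A^\top B)$ for real matrices; $[A,B]=AB-BA$.
\item $\preceq$, the order of Hermitian matrices; $\one_{A>t}$ and $\one_{A=t}$, spectral projections of a Hermitian matrix $A$.
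\item $\|X\|_\psi=\inf\{t>0:\E e^{|X|/t}\le2\}$. This is a norm, and $\PP(|X|>u\|X\|_\psi)\le2e^{-u}$.
\item $\sum_\ell$, the sum over $0\le\ell\le N-1$.
\item $\tau=n\sigma^2$, $m=n/(kN)$, $\delta^2=m(\tau+m)$ and $\lambda=kN\min\{\sigma^2/m,1/n\}$.
\end{itemize}
We assume $n\ge3$, $1\le k\le n/2$ and $0<\tau\le1$ throughout. The right hand side of \eqref{eq:rate} equals $n\min\{1,\delta^2\}$, and
\begin{equation}
n\delta^2/2\le\sigma^2n^2/\lambda\le n\delta^2,\qquad \sigma^2kN\le(\tau+m)\lambda,\qquad \lambda m\le1 .
\label{eq:param}
\end{equation}

\section{AR-Processes with Brownian Noise}
\label{sec:model}

Give $SO(n)$ the bi-invariant metric induced by $|\cdot|$. Let $B_t$ be Brownian motion on $SO(n)$ started at $I$, with generator one half of the Laplacian. Its density $q_t$ is invariant under inversion and under conjugation by $O(n)$.

\begin{definition}
Fix $Z_0\in\St_{n,k}=\{Z\in\R^{n\times k}:Z^\top Z=I\}$. The \emph{AR(1)-process with Brownian noise} and system parameter $\Phi\in O(n)$ is
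\[
Z_\ell=R_\ell\Phi Z_{\ell-1},\qquad \ell=1,\dots,N,
\]
where the $R_\ell$ are independent with density $q_{\sigma^2}$. On $\St_{n,k}$ one observes $Z_0,\dots,Z_N$, and $\err(\Psi,\Phi)=|\Psi-\Phi|$. On $\Gr_{n,k}$ one observes only the projections $P_\ell=Z_\ell Z_\ell^\top$, and $\err(\Psi,\Phi)=\min_\pm|\Psi\pm\Phi|$.
\end{definition}

\begin{remark}
The simulations in \cite{FP} take $R_\ell$ to be the exponential of a Gaussian skew matrix, which is the one-step approximation of $B_{\sigma^2}$. Our theorems are for the Brownian noise itself. On $\Gr_{n,k}$ the condition $k\le n/2$ is no restriction, since one may pass to orthogonal complements.
\end{remark}

By conjugation invariance we may realize the process as
\begin{equation}
Z_\ell=\Phi^\ell W_\ell,\qquad W_\ell=B_{\sigma^2\ell}Z_0 .
\label{eq:frame}
\end{equation}

\begin{lemma}
\label{lem:heat}
Let $t>0$ and $\varrho=e^{-(n-1)t/4}$.
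\begin{enumerate}
\item[(a)] $\E B_t=\varrho I$, and $\E B_tXB_t^\top=e^{-nt/2}X$ for symmetric traceless $X$.
\item[(b)] If $f$ is $L$-Lipschitz on $SO(n)$, then $\E e^{f(B_t)-\E f(B_t)}\le e^{L^2\min\{t,12/n\}/2}$.
\item[(c)] With probability at least $1-e^{-u}$, both $\|B_t-\varrho I\|^2$ and $\|B_t-I\|^2$ are at most $C\min\{t,1/n\}(n+u)$.
\item[(d)] $\frac{d^2}{du^2}\log q_t(e^{u\xi}g)\ge-|\xi|^2/t$ for all $g\in SO(n)$ and $\xi\in\so(n)$.
\end{enumerate}
For $t\le1/2$ the same statements hold on $SO(2)$.
\end{lemma}

\begin{proof}
An orthonormal basis $\xi_a$ of $\so(n)$ satisfies $\sum\xi_a^2=-\frac{n-1}2I$ and $\sum[\xi_a,[\xi_a,X]]=-nX$, which gives (a). The Ricci curvature is $(n-2)/4$, so (b) follows from the local logarithmic Sobolev inequality and Herbst's argument \cite[Chapter 5]{BGL}. Part (c) follows from (b), Lemma \ref{lem:op} and $(1-\varrho)^2\le\min\{nt,1\}$. Hamilton \cite{Ham} proved that a positive solution of $\partial_tf=\Delta f$ on a compact manifold with parallel Ricci tensor and non-negative sectional curvature satisfies $\operatorname{Hess}\log f\ge-1/(2t)$. Since $u\mapsto e^{u\xi}g$ is a geodesic, this gives (d).
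\end{proof}

We record one algebraic fact. Let $y=YY^\top$ with $Y\in\St_{n,k}$, let $g\in SO(n)$ and $\varrho\in\R$, and put $D=(g-\varrho I)Y$. The identity $gyg^\top-y=gy(g^\top-\varrho I)+(\varrho g-I)y$ gives
\begin{equation}
(gyg^\top-y)^2\preceq2DD^\top+2\|g-\varrho I\|^2y .
\label{eq:square}
\end{equation}

\section{A Spectral Gap for the Observed Projections}
\label{sec:gap}

Our aim is to show that no traceless matrix nearly commutes with all the $P_\ell$. A net of all matrices is too large for this purpose, because a matrix of low rank sees only a small part of the noise. We therefore first reduce to matrices with a well defined size.

\begin{definition}
Let $K\succeq I$ with $\tr K=2n$, and let $T\in\{1,2,4,\dots\}$ with $T<2n$. A complex Hermitian matrix $A$ is a \emph{$(K,T)$-cutoff} if
\[
0\preceq A\preceq I,\qquad \tr(K\one_{A>0})\le\min\{T,n\},\qquad \tr(K\one_{A=1})\ge T/16 .
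\]
In particular, $A$ has rank at most $T$.
\end{definition}

\begin{lemma}
\label{lem:slice}
Let $X_1,\dots,X_J$ be matrices. Suppose that $\sum_j|[A,X_j]|^2\ge\gamma T$ for every $T$ and every $(K,T)$-cutoff $A$. Then $\sum_j|[A,X_j]|^2\ge c\gamma\tr(KA^2)$ for every traceless Hermitian $A$.
\end{lemma}

\begin{proof}
Choose $\mu$ such that $\tr(K\one_{A>\mu})\le n$ and $\tr(K\one_{A<\mu})\le n$. Let $A'=\pm(A-\mu I)$, with the sign chosen so that its positive part satisfies $\tr(K(A'_+)^2)\ge\frac12\tr(KA'^2)$. Since $A$ is traceless, $n\mu^2\le|A'|^2$, and hence $\tr(KA^2)\le6\tr(KA'^2)$.

For $i\in\mathbb Z$ put $f_i(\alpha)=\min\{1,(2^{-i}\alpha-1)_+\}$ and $T_i=\tr(K\one_{A'>2^i})\le n$. We have $\sum_i4^i(f_i(\alpha)-f_i(\beta))^2\le(\alpha-\beta)^2$. Computing in an eigenbasis of $A$ therefore gives
\[
\sum_i4^i\sum_j|[f_i(A'),X_j]|^2\le\sum_j|[A,X_j]|^2 .
\]
Call $i$ good if $T_i>0$ and $T_{i+1}\ge T_i/8$. In that case $T_i\ge1$, and $f_i(A')$ is a $(K,T)$-cutoff for the power of two $T\in[T_i,2T_i)$. The finite sum $\Sigma=\sum_i4^iT_i=\sum_i4^{i+1}T_{i+1}$ satisfies $\Sigma\le\Sigma/2+4\sum_{i\text{ good}}4^iT_i$. The left hand side above is thus at least $\gamma\Sigma/8$. Finally $\Sigma\ge\frac14\tr(K(A'_+)^2)$.
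\end{proof}

\begin{lemma}
\label{lem:gauss}
Let $y$ be a real orthogonal projection of rank $k$, and let $\xi$ be a standard Gaussian element of $\so(n)$. Then $\E[\xi,y]^2\preceq\frac12(kI+ny)$, and every traceless complex matrix $A$ satisfies
\[
\E\,|[A,[\xi,y]]|^2\ge\tfrac19\big(k|A|^2+n|Ay|^2\big).
\]
\end{lemma}

\begin{proof}
In a basis adapted to $y$ we have $\sqrt2\,[\xi,y]=\left(\begin{smallmatrix}0&G^\top\\G&0\end{smallmatrix}\right)$, where $G$ has independent standard Gaussian entries. Thus $2\E[\xi,y]^2=(n-k)y+k(I-y)$. For the second claim we may take $A$ real. In terms of its blocks,
\[
2\E|[A,[\xi,y]]|^2=2(n-k)|A_{11}|^2+2k|A_{22}|^2+n(|A_{12}|^2+|A_{21}|^2)-4\langle A_{12},A_{21}^\top\rangle-4\tr A_{11}\tr A_{22}.
\]
As $\tr A_{22}=-\tr A_{11}$, this is at least $n|A_{11}|^2+2k|A_{22}|^2+(n-2)(|A_{12}|^2+|A_{21}|^2)$. Now use $n-2\ge n/3$ and $k\le n/2$.
\end{proof}

Next comes a small-ball estimate for a single cutoff. Products and exponentials of tuples are taken componentwise, and $|\xi|^2=\sum_j|\xi_j|^2$.

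\begin{lemma}
\label{lem:small}
There are absolute constants $c_1,\theta_0>0$ with the following property. Let $y_1,\dots,y_J$ be real orthogonal projections of rank $k$, and let $K=I+\frac n{kJ}\sum_jy_j$. Let $0<ns^2\le\theta\le\theta_0$, and let $g\in SO(n)^J$ have a density $p$ with
\begin{equation}
e^{-|\xi|^2/s^2}p(g)\le\tfrac12\big(p(e^\xi g)+p(e^{-\xi}g)\big)\qquad\text{for all $g$ and all }\xi\in\so(n)^J .
\label{eq:shift}
\end{equation}
Let $A$ be a $(K,T)$-cutoff with $n\sum_j|[A,y_j]|^2\le\theta JkT$. Then the set
\[
\mathcal B=\Big\{g:\ \max_j\|g_j-I\|^2\le\theta,\quad\sum_j|[A,g_jy_jg_j^\top]A|^2\le\theta s^2JkT\Big\}
\]
has probability at most $\theta^{c_1JkT}$.
\end{lemma}

\begin{proof}
Consider the real linear map $F\xi=([A,[\xi_j,y_j]]A)_j$ on $\so(n)^J$. Its singular values $\beta_i$ are at most $1$. We first show that at least $cJkT$ of them exceed an absolute constant.

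Let $e_a$ be an orthonormal eigenbasis of $A$ with eigenvalues $\alpha_a$. For standard Gaussian $\xi$ put $w_{ab}=w_{ba}=\sum_j\E|e_a^*[\xi_j,y_j]e_b|^2$. Lemma \ref{lem:gauss} gives $\sum_bw_{ab}\le\frac12Jk\,e_a^*Ke_a$. Hence the pairs with $\alpha_a\ne\alpha_b$ have total weight at most $JkT$. With $\mu=\tr A/n$, the same lemma gives
\[
\sum_{a,b}w_{ab}(\alpha_a-\alpha_b)^2\ge\frac{Jk}9\tr\big(K(A-\mu I)^2\big)\ge\frac{Jk}9\Big(\mu^2n+(1-\mu)^2\frac T{16}\Big)\ge cJkT .
\]
By symmetry and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_i\beta_i^2=\sum_{a,b}w_{ab}(\alpha_a-\alpha_b)^2\alpha_b^2\ge\frac12\sum_{a,b}w_{ab}(\alpha_a-\alpha_b)^4\ge cJkT .
\label{eq:HS}
\end{equation}
Write $y^\perp=I-y$. We have $[A,X]A=[A,XA]$ and
\[
[\xi,y]A=\big(y^\perp\xi\,yAy-y\,\xi\,y^\perp A\big)+y^\perp\xi\,yAy^\perp .
\]
Let $F=F_1+F_2$ be the corresponding splitting. The singular values of a map $X\mapsto UXV$ on complex matrices are the products of those of $U$ and $V$, each counted twice over $\R$. Since $X\mapsto[A,X]$ is a contraction, $F_1$ has nuclear norm at most $2\sum_j(n\tr(y_jA)+k\tr A)\le2JkT$. Likewise $F_2$ has squared Frobenius norm at most $2n\sum_j|y_jAy_j^\perp|^2\le\theta JkT$. By Mirsky's inequality \cite{Bha}, the singular values $\beta_i'$ of $F_1$ satisfy $\sum_i(\beta_i-\beta_i')^2\le\theta JkT$. So for every $\beta>0$,
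\[
\sum_{\beta_i\le\beta}\beta_i^2\le2\sum_i\min\{\beta_i',\beta\}^2+2\sum_i(\beta_i-\beta_i')^2\le(4\beta+2\theta)JkT .
\]
Take $\beta$ and $\theta_0$ small and compare with \eqref{eq:HS}. As $F$ acts componentwise, we get a subspace $\mathcal X=\bigoplus_j\mathcal X_j$ of dimension $d\ge cJkT$ on which $|F\xi|\ge\beta|\xi|$.

Let $\mathcal K=\{\xi\in\mathcal X:\max_j\|\xi_j\|\le Cs\sqrt n\}$. The Gaussian vector in $\mathcal X_j$ with density proportional to $e^{-|\xi_j|^2/s^2}$ is a conditional expectation of the corresponding vector in $\so(n)$. Its expected operator norm is therefore at most a constant times $s\sqrt n$. For $C$ large, Markov's inequality gives $\int_{\mathcal K}e^{-|\xi|^2/s^2}d\xi\ge2^{-J}(\pi s^2)^{d/2}$. Integrating \eqref{eq:shift} over $\mathcal K\times\mathcal B$, we obtain
\[
\PP(\mathcal B)\le2^J(\pi s^2)^{-d/2}\sup_h\Vol\{\xi\in\mathcal K:e^{-\xi}h\in\mathcal B\}.
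\]
If the last set is not empty, then $\|h_j-I\|\le C\sqrt\theta$ for all $j$. On the convex set $\mathcal K$, the derivative of $\xi\mapsto([A,e^{-\xi_j}h_jy_jh_j^\top e^{\xi_j}]A)_j$ then differs from $-F$ by at most $C\sqrt\theta\le\beta/2$ in operator norm. This map thus multiplies distances by at least $\beta/2$. The set has diameter at most $Cs\sqrt{\theta d}$, and so volume at most $(C\theta s^2)^{d/2}$. Since $J\le Cd$, we get $\PP(\mathcal B)\le(C\theta)^{d/2}\le\theta^{d/4}$.
\end{proof}

Fix $C_0=\max\{4,40/c_1\}$. From now on $\eps_0$ denotes a sufficiently small absolute constant.

\begin{prop}
\label{prop:prog}
Let $C_0n/k\le J\le4C_0n/k$, $0<\eps\le\eps_0$ and $0<ns^2\le\eps^2$. Let $0=\ell_0<\ell_1<\dots<\ell_J$ satisfy $\sigma^2(\ell_j-\ell_{j-1})>2s^2$. With probability at least $1-\eps^{11n}$, every traceless Hermitian $A$ satisfies
\[
\sum_{j=1}^J|[A,P_{\ell_j}]|^2\ge c\,\eps s^2\sum_{j=1}^J\big(k|A|^2+n|AP_{\ell_j}|^2\big).
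\]
\end{prop}

\begin{proof}
Put $t_j=\sigma^2\ell_j$, $Y_j=\Phi^{\ell_j}B_{t_j-s^2}Z_0$ and $y_j=Y_jY_j^\top$, and define $K$ as in Lemma \ref{lem:small}. Then $P_{\ell_j}=g_jy_jg_j^\top$, where $g_j=\Phi^{\ell_j}B_{t_j}B_{t_j-s^2}^{-1}\Phi^{-\ell_j}$ has density $q_{s^2}$ and is independent of the path up to time $t_j-s^2$. Write $E_j=P_{\ell_j}-y_j$. By Lemma \ref{lem:heat}, Lemma \ref{lem:op} and \eqref{eq:square}, there is an event $\Omega$ of probability at least $1-(J+1)e^{-n/\eps}$ on which
\begin{equation}
\max_j\|g_j-I\|^2\le C\eps,\qquad\sum_jE_j^2\preceq\Lambda K,\qquad\text{where }\Lambda=Cs^2Jk/\eps .
\label{eq:good}
\end{equation}

Now condition on the values of $B$ at all the times $t_j\pm s^2$. This fixes the $y_j$. The $g_j$ are then independent, with densities proportional to $q_{s^2}(g)q_{s^2}(gh_j^{-1})$ for certain fixed $h_j$. By Lemma \ref{lem:heat}(d), their joint density satisfies \eqref{eq:shift}.

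Write $\partial X=([X,P_{\ell_j}])_j$ and $\partial_yX=([X,y_j])_j$. Both maps obey the Leibniz rule. Fix $T$, put $\kappa^2=\Lambda T$, and let $\mathcal A$ be the set of $(K,T)$-cutoffs with $|\partial_yA|\le3\kappa$. On $\Omega$ every $(K,T)$-cutoff satisfies $\sum_j|E_jA|^2\le\kappa^2$. Hence a cutoff with $|\partial A|\le\eps\kappa$ lies in $\mathcal A$, and every $A\in\mathcal A$ has $|\partial A|\le5\kappa$.

We partition $\mathcal A$ in two stages, both independent of $g$. Each element has the form $XX^*$ with $X\in\mathbb C^{n\times T}$ and $\|X\|\le1$. By Lemma \ref{lem:net}(a), $\mathcal A$ splits into at most $(C/\eps)^{2nT}$ parts of diameter at most $\eps$ in operator norm. In each part choose an element $A_0$. For $A$ in that part, the product $AA_0$ lies in a fixed real vector space of dimension at most $2nT$, and it has size at most $7\kappa$ in the norm
\[
X\mapsto|\partial_yX|+\sqrt\Lambda\,|K^{1/2}X| .
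\]
So the part splits into at most $(C/\eps)^{2nT}$ cells, on each of which $AA_0$ varies by at most $\eps\kappa$ in this norm. Choose a representative $A'$ of each cell.

Suppose that $\Omega$ occurs and that some $(K,T)$-cutoff has $|\partial A|\le\eps\kappa$. Let $A_0$ and $A'$ be the elements chosen for its part and its cell, and put $X=(A'-A)A_0$. Then
\[
|\partial X|\le|\partial_yX|+\Big(\sum_j|E_jX|^2\Big)^{1/2}+\eps\Big(\sum_j|A_0E_j|^2\Big)^{1/2}\le2\eps\kappa .
\]
The Leibniz rule gives
\[
(\partial A')A'=(\partial A)A_0+\partial X-(A'-A)\partial A_0+(\partial A')(A'-A_0).
\]
Thus $|(\partial A')A'|^2\le(13\eps\kappa)^2\le C\eps s^2JkT$. Also $n|\partial_yA'|^2\le C\eps JkT$. We may therefore apply Lemma \ref{lem:small} to each representative, with $\theta=\sqrt\eps$. The probability that $\Omega$ fails, or that such an $A$ exists for some $T$, is at most
\[
(J+1)e^{-n/\eps}+\sum_T(C/\eps)^{4nT}\eps^{20nT}\le\eps^{11n}.
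\]
Otherwise Lemma \ref{lem:slice} gives $|\partial A|^2\ge c\eps s^2Jk\tr(KA^2)$ for all traceless Hermitian $A$. Finally $n\Lambda\le Jk$, so \eqref{eq:good} implies $\sum_j(k|A|^2+n|AP_{\ell_j}|^2)\le4Jk\tr(KA^2)$.
\end{proof}

We can now prove the first main theorem. Define
\[
S=\sum_\ell P_\ell,\qquad H=I+mS,\qquad|A|_H^2=\tfrac12\tr\big(H(AA^*+A^*A)\big).
\]
Note that $\tr H=2n$ and $|A|_H\ge|A|$.

\begin{theorem}
\label{thm:gap}
Let $m\le1/(2C_0)$ and $0<\eps\le\eps_0$. For every $\Phi\in O(n)$, with probability at least $1-\eps^{10n}$,
\[
\sum_\ell|[A,P_\ell]|^2\ge c\,\eps^3\lambda|A|_H^2\quad\text{for all traceless }A\in\R^{n\times n},\qquad\text{and}\qquad S\succeq c\,\eps^3\lambda H .
\]
\end{theorem}

\begin{proof}
Both sides of the first inequality are additive over the symmetric and skew parts of $A$. A skew matrix becomes Hermitian when multiplied by $i$, so it suffices to treat Hermitian $A$.

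Let $J_0=\lceil C_0n/k\rceil$, $L=\lfloor N/(J_0+1)\rfloor\ge1$ and $s^2=\eps^2\min\{\sigma^2L,1/n\}$. Then $s^2\ge c\eps^2\lambda/(kN)$. The times $L,\dots,N-1$ split into $L$ arithmetic progressions of step $L$. Each has between $J_0$ and $N/L\le4C_0n/k$ terms, so Proposition \ref{prop:prog} applies to it. By Markov's inequality, with probability at least $1-8n\eps^{11n}\ge1-\eps^{10n}$ its conclusion fails for at most $Lk/(8n)$ progressions.

Discard these progressions and the times $\ell<L$. This removes at most $3kN/(8n)$ times. Each of them contributes at most $\frac32n|A|^2$ to
\[
\sum_\ell\big(k|A|^2+n|AP_\ell|^2\big)=kN|A|_H^2 .
\]
At least $7/16$ of this sum remains, and the first inequality follows. For a unit vector $v$, apply it to $A=vv^\top-I/n$ and use $|[A,P_\ell]|^2\le2|P_\ell v|^2$. This gives $S\succeq c\eps^3\lambda I$. The second inequality follows because $\lambda H\preceq\lambda I+S$.
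\end{proof}

\begin{remark}
The order $\lambda$ cannot be improved. For $\Phi=I$, this is seen by averaging over the skew matrices supported on the subspace $U$ of Lemma \ref{lem:flat}.
\end{remark}

\section{Least Squares and Eigenvector Methods for System Identification}
\label{sec:est}

To treat the two manifolds together, we set
\[
\begin{array}{lllll}
\St_{n,k}:&x_\ell=Z_\ell,&O\cdot x=Ox,&\partial_\ell A=AZ_\ell,&\rho=\rho_1:=e^{-(n-1)\sigma^2/4},\\[2pt]
\Gr_{n,k}:&x_\ell=P_\ell-\frac knI,&O\cdot x=OxO^\top,&\partial_\ell A=[A,P_\ell],&\rho=e^{-n\sigma^2/2}.
\end{array}
\]
Put $\Q(A)=\sum_\ell|\partial_\ell A|^2$ and $\eta_\ell=\Phi^\top\cdot x_{\ell+1}-\rho x_\ell$. By Lemma \ref{lem:heat}, the $\eta_\ell$ are martingale differences with
\begin{equation}
\E\big[e^{\langle X,\eta_\ell\rangle}\mid Z_0,\dots,Z_\ell\big]\le e^{2\sigma^2|X|^2},\qquad\Big\|\sum_\ell|\eta_\ell|^2\Big\|_\psi\le C\tau kN=\frac{C\sigma^2n^2}m .
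\label{eq:eta}
\end{equation}

\subsection{The Noise Term}

We need a bound on the correlation between the noise and $\partial_\ell A$ that is uniform in $A$. The form $\Q$ is random and may be arbitrarily ill conditioned. The idea is that a blurred record of the trajectory, consisting of at most $2n^2$ numbers, determines the relevant norm up to a bounded factor.

\begin{lemma}
\label{lem:noise}
Let $m\le1$ and $u\ge1$. With probability at least $1-Ce^{-u}$,
\[
\Big|\sum_\ell\langle\eta_\ell,O\,\partial_\ell A\rangle\Big|\le Cu^3\sqrt v\,\sigma n\big(\Q(A)+\lambda|A|_H^2\big)^{1/2}
\]
for all $A\in\R^{n\times n}$, all $v\ge1$ and all $O\in O(n)$ with $\min_\pm|O\pm I|\le v\sqrt n\,\delta$.
\end{lemma}

\begin{proof}
Let $s^2=\lambda/(kN)$, $L=\lceil1/m\rceil$ and $J=\lceil N/L\rceil\le2n/k$. With $W_\ell$ as in \eqref{eq:frame} and independent standard Gaussian $G_j\in\R^{n\times k}$, put $w_j=W_{jL}+sG_j$ for $0\le j<J$. For $\ell=jL+a$ with $0\le a<L$, let
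\[
Y_\ell=\rho_1^a\Phi^\ell w_j,\qquad D_\ell=Z_\ell-Y_\ell .
\]
For each fixed $a$, the sequence $(D_{jL+a})_j$ satisfies the hypothesis of Lemma \ref{lem:op} with $Cs^2$ in place of $s^2$. Use this lemma, Lemma \ref{lem:heat}(c) and the triangle inequality for $\|\cdot\|_\psi$. With probability at least $1-Ce^{-u}$ we get $\sum_\ell|\eta_\ell|^2\le Cu\sigma^2n^2/m$ and
\begin{gather}
\Big\|\sum_\ell D_\ell D_\ell^\top\Big\|\le Cu\lambda,\qquad\sum_\ell\big(\|D_\ell\|^2-Cns^2\big)_+\le Cu\lambda,\qquad\max_\ell\|Y_\ell\|^2\le Cu,
\label{eq:D}\\
|w_0-Z_0|^2+\sum_{j<J-1}|w_{j+1}-w_j|^2\le Cus^2n^2 .
\label{eq:w}
\end{gather}

Let $\partial^Y_\ell A$ be $AY_\ell$ on $\St_{n,k}$ and $[A,Y_\ell Y_\ell^\top]$ on $\Gr_{n,k}$. Define
\[
h_Y(A)^2=\lambda|A|^2+\frac{\lambda m}2\sum_\ell\big(|AY_\ell|^2+|A^\top Y_\ell|^2\big),\qquad\nu_Y(A)^2=\sum_\ell|\partial^Y_\ell A|^2+h_Y(A)^2 .
\]
With $Z$ in place of $Y$, these are $h_Z^2=\lambda|\cdot|_H^2$ and $\nu_Z^2=\Q+h_Z^2$. Since $\lambda m=ns^2\le1$, \eqref{eq:D} gives $h_Y^2\le Cuh_Z^2$ and $h_Z^2\le Cuh_Y^2$. From $P_\ell-Y_\ell Y_\ell^\top=D_\ell Z_\ell^\top+Y_\ell D_\ell^\top$ it also gives
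\[
\sum_\ell(P_\ell-Y_\ell Y_\ell^\top)^2\preceq2\sum_\ell\|D_\ell\|^2P_\ell+Cu\sum_\ell D_\ell D_\ell^\top\preceq Cu^2\lambda H .
\]
On both manifolds, therefore, $\sum_\ell|\partial_\ell A-\partial_\ell^YA|^2\le Cu^2h_Z(A)^2$. We conclude that
\begin{equation}
\nu_Y^2\le Cu^2\nu_Z^2,\qquad\nu_Z^2\le Cu^3\nu_Y^2 .
\label{eq:equiv}
\end{equation}

Write $M(O,A)=\sum_\ell\langle\eta_\ell,O\partial_\ell A\rangle$. For fixed $O$ and $A$, \eqref{eq:eta} and the exponential supermartingale give
\[
\PP\big(M(O,A)>t,\ \Q(A)\le V\big)\le e^{-t^2/(8\sigma^2V)} .
\]
We may assume that $v$ is an integer. By Lemma \ref{lem:net}(b), the admissible $O$ have a $\delta$-net $\mathcal N_v$ in operator norm with at most $e^{Cvn^2}$ elements. For a \emph{deterministic} $w$, the norm $\nu_Y$ is deterministic, and its unit sphere has a $\frac12$-net with at most $C^{n^2}$ elements. Let $\mathcal B(w)$ be the event that \eqref{eq:equiv} holds while
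\[
|M(O,A)|>C'u^2\sqrt v\,\sigma n\,\nu_Y(A)\quad\text{for some $v$, some $O\in\mathcal N_v$ and some $A$.}
\]
A union bound gives $\PP(\mathcal B(w))\le e^{-C''un^2}$, where $C''$ is as large as we wish if $C'$ is large.

Given the trajectory, the random $w$ has density at most $(2\pi s^2)^{-Jnk/2}$. The set defined by \eqref{eq:w} has the volume of a ball of squared radius $Cus^2n^2$. By comparison with a Gaussian integral, this volume is at most $(2\pi s^2)^{Jnk/2}e^{Cun^2}$. So the probability that \eqref{eq:w} and $\mathcal B(w)$ both hold for the random $w$ is at most $e^{(C-C'')un^2}\le e^{-u}$.

Together with \eqref{eq:equiv}, this proves the claim for $O\in\mathcal N_v$. Passing to a general $O$ changes $M(O,A)$ by at most $\delta(\sum_\ell|\eta_\ell|^2)^{1/2}\Q(A)^{1/2}\le C\sqrt u\,\sigma n\,\Q(A)^{1/2}$, since $\delta^2\le2m$.
\end{proof}

\subsection{Least Squares on Stiefel and Grassmann Manifolds}

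Let $\hat\Phi$ be any measurable minimizer over $O(n)$ of
\begin{equation}
f(\Psi)=\sum_\ell|x_{\ell+1}-\Psi\cdot x_\ell|^2 .
\label{eq:LS}
\end{equation}
This is the objective of \cite{FP} with the chordal distance in place of the geodesic one. On $\St_{n,k}$ it is a Procrustes problem \cite{Sch}, solved by the orthogonal polar factor of $\sum_\ell Z_{\ell+1}Z_\ell^\top$. We come to the second main theorem.

\begin{theorem}
\label{thm:upper}
On both $\St_{n,k}$ and $\Gr_{n,k}$, for every $N\ge1$ and every $\Phi\in O(n)$,
\[
\E\,\err(\hat\Phi,\Phi)^2\le Cn\min\{1,\delta^2\},\qquad\E\,\frac1N\sum_\ell|\hat\Phi\cdot x_\ell-\Phi\cdot x_\ell|^2\le\frac{C\sigma^2n^2}N .
\]
\end{theorem}

\begin{proof}
Let $O=\Phi^\top\hat\Phi$. On $\St_{n,k}$ put $A=O-I$, so that $O\cdot x_\ell-x_\ell=\partial_\ell A$. On $\Gr_{n,k}$ put $A=O^\top-\mu I$ with $\mu=\tr O/n$, so that $O\cdot x_\ell-x_\ell=-O\partial_\ell A$ and $|A|^2=n(1-\mu^2)\ge n(1-|\mu|)$. In both cases $A$ is normal, $\err(\hat\Phi,\Phi)^2\le2|A|^2$, and the sum in the statement equals $\Q(A)$. Since the action preserves norms, the inequality $f(\hat\Phi)\le f(\Phi)$ reads
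\begin{equation}
\frac\rho2\,\Q(A)\le\sum_\ell\langle\eta_\ell,O\cdot x_\ell-x_\ell\rangle ,
\label{eq:basic}
\end{equation}
where $\rho\ge e^{-1/2}$. If $m>1/(2C_0)$, the first claim follows from $\err^2\le4n$. The second then follows from \eqref{eq:basic}, the Cauchy--Schwarz inequality and \eqref{eq:eta}.

Otherwise apply Theorem \ref{thm:gap}, and Lemma \ref{lem:noise} with $u=1/\eps$. Both conclusions hold with probability at least $1-C\eps^{30}$. The theorem gives $\Q(A)\ge c\eps^3\lambda|A|_H^2$; on $\St_{n,k}$ this uses $\Q(A)=\tr(SA^\top A)$ and the normality of $A$. Let $v=\max\{1,\err(\hat\Phi,\Phi)/(\sqrt n\,\delta)\}$. By the lemma, \eqref{eq:basic} and \eqref{eq:param},
\[
\Q(A)\le C\eps^{-9}v\,\sigma^2n^2,\qquad\err(\hat\Phi,\Phi)^2\le C\eps^{-12}v\,n\delta^2 .
\]
The second inequality forces $v\le C\eps^{-12}$. Thus, for every $\eps\le\eps_0$, both $\err(\hat\Phi,\Phi)^2/(n\delta^2)$ and $\Q(A)/(\sigma^2n^2)$ are at most $C\eps^{-24}$ outside an event of probability $C\eps^{30}$. Integrating these tails completes the proof.
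\end{proof}

\begin{remark}
The second bound tends to zero with $\sigma$. Along the observed trajectory the fitted one-step map is therefore accurate even when $\Phi$ itself is poorly determined.
\end{remark}

\subsection{An Eigenvector Method on Grassmann Manifolds}

On $\Gr_{n,k}$ the objective \eqref{eq:LS} is not convex, and a descent method need not find its minimum. For orthogonal $\Psi$, however, it equals the quadratic form $\sum_\ell|\Psi P_\ell-P_{\ell+1}\Psi|^2$. Minimizing this form over a sphere is an eigenvalue problem of size $n^2$. The resulting algorithm needs no initial guess and no knowledge of $\sigma$.

\begin{algorithm}[H]
\caption{Estimating the system parameter on $\Gr_{n,k}$ by an eigenvector.}
\label{alg:spec}
\begin{algorithmic}[1]
\State Compute an eigenvector of $\sum_\ell(P_\ell\otimes I-I\otimes P_{\ell+1})^2$ for its smallest eigenvalue.
\State Arrange it, column by column, as an $n\times n$ matrix $\Psi$ with $|\Psi|^2=n$.
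\State Return an orthogonal polar factor $\tilde\Phi$ of $\Psi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:spectral}
For every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that the following holds. If $n\sigma^2\le c_\alpha$, then for every $N\ge1$ and every $\Phi\in O(n)$ the output of Algorithm \ref{alg:spec} satisfies
\[
\PP\big(\err(\tilde\Phi,\Phi)^2\le C_\alpha n\min\{1,\delta^2\}\big)\ge1-\alpha .
\]
\end{theorem}

\begin{proof}
We may assume $m\le c_\alpha$. We shall use four estimates, each valid outside an event of probability $\alpha/4$. Two of them are Theorem \ref{thm:gap} and Lemma \ref{lem:noise}.

Put $V_\ell=\Phi^\top P_{\ell+1}\Phi-P_\ell=\eta_\ell-(1-\rho)x_\ell$ and $\Theta=\sum_\ell V_\ell^2$. Apply \eqref{eq:square} with $g=\Phi^\top R_{\ell+1}\Phi$, $Y=Z_\ell$ and $\varrho=\rho_1$. Bound the sum of the first terms by Lemma \ref{lem:op}. For the second terms use $\|(\|g-\rho_1I\|^2-C\tau)_+\|_\psi\le C\sigma^2$. This gives the third estimate,
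\begin{equation}
\Theta\preceq C_\alpha\sigma^2kN\,H\preceq C_\alpha(\tau+m)\lambda H .
\label{eq:Theta}
\end{equation}
The fourth is that every traceless $A$ satisfies
\begin{equation}
|\langle\Theta,A\rangle|\le C_\alpha\sigma n\sqrt\lambda\,|A|_H .
\label{eq:bias}
\end{equation}
If $\tau\le m$, then $\sigma n\sqrt\lambda=\sigma^2kN\sqrt n$, and \eqref{eq:bias} follows from \eqref{eq:Theta} and $\langle\Theta,A\rangle^2\le\tr\Theta\cdot\tr(A^\top\Theta A)$. If $\tau>m$, then $\sigma^2n^2\lambda=\tau kN$. Since $V_\ell$ is a difference of two projections, Lemma \ref{lem:heat}(a) gives
\[
\E[V_\ell^2\mid Z_0,\dots,Z_\ell]=(1-\rho)\big((1-\tfrac{2k}n)P_\ell+\tfrac knI\big).
\]
Moreover $|\E\langle x_\ell,x_{\ell'}\rangle|\le k\rho^{|\ell-\ell'|}$ and $\E|V_\ell^2|^2\le2k\,\E\|V_\ell\|^4\le Ck\tau^2$. Split the traceless part $\Theta_0$ of $\Theta$ into the sum of the conditional means and a martingale. Then $\E|\Theta_0|^2\le C(1-\rho)kN+CkN\tau^2\le C\tau kN$, and Markov's inequality yields \eqref{eq:bias}.

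Now write $\Phi^\top\Psi=\mu I+A$ with $A$ traceless, so that $|A|^2=n(1-\mu^2)$. By minimality, $\sum_\ell|[A,P_\ell]-V_\ell A-\mu V_\ell|^2\le\tr\Theta$. Expand the square and use $\langle[A,P_\ell],x_\ell\rangle=0$ to get
\[
\tfrac12\Q(A)\le\tr(A^\top\Theta A)+\frac{|A|^2}n\tr\Theta+2\Big|\sum_\ell\langle\eta_\ell,\partial_\ell A\rangle\Big|+2|\langle\Theta,A\rangle| .
\]
By \eqref{eq:Theta} and Theorem \ref{thm:gap}, the first two terms total at most $\frac14\Q(A)$ once $c_\alpha$ is small. By Lemma \ref{lem:noise}, \eqref{eq:bias} and Theorem \ref{thm:gap}, the last two are at most $C_\alpha\sigma n\,\Q(A)^{1/2}$. Hence $\Q(A)\le C_\alpha\sigma^2n^2$ and $|A|^2\le C_\alpha n\delta^2$. Finally $\tilde\Phi$ is a nearest orthogonal matrix to $\Psi$, so $\err(\tilde\Phi,\Phi)^2\le4\err(\Psi,\Phi)^2\le8|A|^2$.
\end{proof}

\section{A Lower Bound for All Estimators}
\label{sec:lower}

Let $G_0\cong SO(n-k)$ be the stabilizer of $Z_0$ in $SO(n)$, and put $r^2=\min\{1,\delta^2\}/128$. We first show that, for parameters in $G_0$ near the identity, the trajectory barely enters a subspace of half the dimension. This subspace depends on the data.

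\begin{lemma}
\label{lem:flat}
There is a subspace $U\subset\R^n$, determined by $Z_0,\dots,Z_N$, that is orthogonal to the columns of $Z_0$ and has dimension at least $n/2$, such that the projection $\Pi$ onto $U$ satisfies
\[
\E\sum_\ell|\Pi Z_\ell|^2\le Cn\lambda\qquad\text{for all $\Phi\in G_0$ with }\|\Phi-I\|\le r .
\]
\end{lemma}

\begin{proof}
We have $n\lambda=kN\min\{\tau/m,1\}$ and $\E|Z_\ell-Z_0|^2=2k(1-\rho_1^\ell)\le k\tau\ell$. If $\tau\ge m$ or $k\ge n/16$, let $U$ be the orthogonal complement of the columns of $Z_0$. The expectation is at most $kN$ in the first case, and at most $k\tau N^2\le16kN\tau/m$ in the second.

Otherwise put $\zeta_j=e^{2\pi ij/N}$ and $\hat Z_j=\sum_\ell\zeta_j^{-\ell}Z_\ell$ for $-N/2<j\le N/2$. Let $U$ be the orthogonal complement of the columns of $Z_0$ and of the real and imaginary parts of all $\hat Z_j$ with $|j|\le n/(8k)$. Its codimension is at most $2k+n/4\le n/2$. Summation by parts gives
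\[
(\zeta_jI-\rho_1\Phi)\hat Z_j=\zeta_j(Z_0-Z_N)+\sum_\ell\zeta_j^{-\ell}(Z_{\ell+1}-\rho_1\Phi Z_\ell).
\]
The last sum is a martingale, so the right hand side has mean square at most $Ck\tau N$. Next, $|\zeta_j-\rho_1|\ge\frac12|\zeta_j-1|\ge2|j|/N$. For $|j|>n/(8k)$ we have $|j|/N\ge m/8\ge r$, so the least singular value of $\zeta_jI-\rho_1\Phi$ is at least $|j|/N$. By Parseval's identity,
\[
\E\sum_\ell|\Pi Z_\ell|^2\le\frac1N\sum_{|j|>n/(8k)}\frac{Ck\tau N^3}{j^2}\le\frac{CkN\tau}m .\qedhere
\]
\end{proof}

Let $p(x,z)$ be the density of $R_1x$ with respect to the invariant probability measure on $\St_{n,k}$. Define $\nabla(x,z)\in\so(n)$ by $\langle\nabla(x,z),\xi\rangle=\frac d{du}\log p(e^{u\xi}x,z)|_{u=0}$.

\begin{lemma}
\label{lem:hess}
We have $\E|\nabla(x,R_1x)|^2\le nk/\sigma^2$ and, for all $\xi\in\so(n)$,
\[
-\frac{d^2}{du^2}\log p(e^{u\xi}x,z)\Big|_{u=0}\le\frac{4|\xi x|^2}{\sigma^2}+\sigma^2\|\xi\|^2|\nabla(x,z)|^2 .
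\]
\end{lemma}

\begin{proof}
If $gx=z$, then $p(e^{u\xi}x,z)$ is the average of $q_{\sigma^2}(ghe^{-u\xi})$ over the stabilizer of $x$. Averages of log-convex functions are log-convex. So, by Lemma \ref{lem:heat}(d), the left hand side is at most $|\xi|^2/\sigma^2$. The information identity then gives $\E\langle\nabla,\xi\rangle^2\le|\xi|^2/\sigma^2$. As $\nabla$ is orthogonal to the Lie algebra of the stabilizer, which has codimension at most $nk$, the first claim follows.

Let $\xi^v=(I-xx^\top)\xi(I-xx^\top)$ and $\xi^h=\xi-\xi^v$. Then $|\xi^h|^2\le2|\xi x|^2$ and
\[
e^{u\xi}x=e^{u\xi}e^{-u\xi^v}x=\exp\big(u\xi^h+\tfrac{u^2}2[\xi^v,\xi^h]+O(u^3)\big)x .
\]
The left hand side is therefore at most $|\xi^h|^2/\sigma^2+2\|\xi\|\,|\xi^h|\,|\nabla|$, which gives the second claim.
\end{proof}

Our last main theorem completes the proof of \eqref{eq:rate}.

\begin{theorem}
\label{thm:lower}
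On both $\St_{n,k}$ and $\Gr_{n,k}$, for every $N\ge1$ and every $Z_0$, every estimator $\Psi$ with values in $\R^{n\times n}$ satisfies
\[
\sup_{\Phi\in G_0,\ \|\Phi-I\|\le r}\E\,\err(\Psi,\Phi)^2\ge c\,n\min\{1,\delta^2\}.
\]
This holds even if $\sigma$ is known.
\end{theorem}

\begin{proof}
It suffices to treat $\St_{n,k}$. Indeed, the $P_\ell$ are functions of the $Z_\ell$, and on $\Gr_{n,k}$ we may assume $\tr\Psi\ge0$. Then $\tr\Phi\ge n/2$ gives $|\Psi+\Phi|\ge\sqrt n/2$, and so $|\Psi-\Phi|\le5\min_\pm|\Psi\pm\Phi|$.

Let $q$ be the heat kernel of $G_0$ at time $t=cr^2/n$. By Lemma \ref{lem:heat}(c), it gives mass at least $\frac12$ to $\{\|\Phi-I\|\le r/2\}$. By Lemma \ref{lem:heat}(d), its Fisher information is at most $n^2/t$. Put $\chi(\Phi)=\min\{1,(2-2\|\Phi-I\|/r)_+\}$, and draw $\Phi$ from the prior density $\pi\propto\chi^2q$. Since $\chi$ is $2/r$-Lipschitz, the Fisher information of $\pi$ is at most $Cn^3/r^2$.

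Fix the data. The posterior density is $w\propto\pi\mathcal L$, where $\mathcal L(\Phi)=\prod_\ell p(\Phi Z_\ell,Z_{\ell+1})$. Let $\xi_1,\dots,\xi_d$ be an orthonormal basis of the skew matrices supported on the subspace $U$ of Lemma \ref{lem:flat}. They lie in the Lie algebra of $G_0$, and $d\ge n^2/16$. Let $X_a$ denote differentiation along $u\mapsto\Phi e^{u\xi_a}$, and put $\mathcal I=\int\sum_a(X_a\log w)^2\,w$. On the support of $w$ we have $X_a\langle\Phi-\Psi,\xi_a\rangle=\langle\Phi\xi_a,\xi_a\rangle\ge\frac12$. Integration by parts on $G_0$ gives
\[
\frac d2\le-\sum_a\int\langle\Phi-\Psi,\xi_a\rangle X_aw\le\Big(\int|\Phi-\Psi|^2w\Big)^{1/2}\mathcal I^{1/2}.
\]
Averaging over the data, and writing $\E$ for the expectation over both $\Phi$ and the data, we get
\begin{equation}
\E|\Psi-\Phi|^2\ge cn^4/\E\mathcal I .
\label{eq:CR}
\end{equation}
A second integration by parts gives $\mathcal I=\int\sum_a\big((X_a\log\pi)(X_a\log w)-X_a^2\log\mathcal L\big)w$, and hence
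\[
\mathcal I\le\int\sum_a\big((X_a\log\pi)^2-2X_a^2\log\mathcal L\big)\,w .
\]
The operator $\sum_aX_a^2$ is the mean second derivative along $\Phi e^{u\xi}$, where $\xi$ is standard Gaussian in the span of the $\xi_a$. For this $\xi$, the mean of $|\xi Z_\ell|^2$ is at most $n|\Pi Z_\ell|^2$, and the mean of $\|\xi\|^2$ is at most $Cn$. Apply Lemma \ref{lem:hess} at $x=\Phi Z_\ell$ in the direction $\Phi\xi\Phi^\top$, and then Lemma \ref{lem:flat}. This yields
\[
\E\mathcal I\le C\Big(\frac{n^3}{r^2}+\frac{n^2\lambda}{\sigma^2}+n^2kN\Big)\le\frac{Cn^3}{r^2},
\]
where we used \eqref{eq:param} and $r^2\le m$. By \eqref{eq:CR}, the Bayes risk is at least $cnr^2$.
\end{proof}

\begin{remark}
The two terms of the sum in \eqref{eq:rate} are equal at $N=1/(k\sigma^2)$. Beyond this point the minimax error decays like $N^{-1/2}$, the order reported in \cite{FP}. For $n/k\le N\le1/(k\sigma^2)$ it is of order $n^{3/2}/(kN)$, whatever the value of $\sigma$.
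\end{remark}

\appendix
\section{Basic Covering Estimates}
\label{sec:basic}

The following facts are standard, see \cite[Chapter 4]{Ver}.

\begin{lemma}
\label{lem:net}
(a) A subset of a ball of radius $R$ in a real normed space of dimension $d$ splits into at most $(1+4R/t)^d$ parts of diameter at most $t$.

(b) For $v\ge1$, a subset of a Frobenius ball of radius $v\sqrt n\,\delta$ in $\R^{n\times n}$ contains a $\delta$-net in operator norm with at most $(Cv)^{n^2}$ elements.
\end{lemma}

\begin{proof}
In both cases, take a maximal separated subset and compare volumes. For (b), the Frobenius ball of radius $\sqrt n$ has volume at most $(C/\sqrt n)^{n^2}$. The unit ball of the operator norm has volume at least $(c/\sqrt n)^{n^2}$, because a standard Gaussian matrix has density below $1$ and has norm at most $C\sqrt n$ with probability at least $\frac12$.
\end{proof}

\begin{lemma}
\label{lem:op}
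Let $D_1,\dots,D_J\in\R^{n\times p}$ be adapted to a filtration $(\mathcal F_j)$, and suppose that $\E[e^{\langle X,D_j\rangle}\mid\mathcal F_{j-1}]\le e^{s^2|X|^2}$ for all $X$. Then, for $u\ge0$,
\[
\PP\Big(\Big\|\sum_jD_jD_j^\top\Big\|>Cs^2(n+Jp+u)\Big)\le e^{-u}.
\]
\end{lemma}

\begin{proof}
Let $D=(D_1,\dots,D_J)\in\R^{n\times Jp}$. For unit vectors $a,b$, successive conditioning gives $\E e^{t\,a^\top Db}\le e^{s^2t^2}$. The norm $\|D\|$ is at most twice the maximum of $a^\top Db$ over $\frac14$-nets of the two spheres. A union bound over these $C^{n+Jp}$ pairs gives the claim.
\end{proof}

\end{document}
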